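# Distributed Linear Flows for Sylvester Equations with Sharp Explicit Exponential Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast a network of $n$ agents can reach a least squares solution of $AX+XB=C$ when each agent holds one row or column block of each matrix. Let $\rho\ge\|A\|_2+\|B\|_2$, and let $\sigma$ be a lower bound on the nonzero singular values of the Sylvester operator. For the primal-dual flow of Cheng, Zeng and Hong on connected undirected graphs, we show that the published exponent can fail. We prove a closed-form exponent that is worst-case sharp up to a constant on every such graph when $\sigma^2\le n/20$. We then design a flow for strongly connected directed graphs. Given $\rho$, $\sigma$ and two spanning trees, it has spectral radius below 2 and exponent at least $\sigma/(96\rho\Delta)$, where $\Delta$ is the round-trip diameter. If $\rho\ge2\sigma$ and the blocks of $A$ have size at least two, this order is optimal among linear time-invariant neighbor-to-neighbor flows with basis-independent operations and bounded spectral radius.

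**Keywords:** Sylvester equations, Distributed optimization, Least squares solution, Exponential convergence, Lower bounds.

## 1. INTRODUCTION

Sylvester equations arise in stability analysis, observer design and model reduction. Centralized solvers are well developed, from the direct method of Bartels and Stewart (1972) to the iterative methods surveyed by Simoncini (2016).

When the coefficients are spread over a network, distributed flows are a natural alternative. Zeng et al. (2019) treated $AXB=F$, and Deng et al. (2020) treated Sylvester equations by saddle-point dynamics. Cheng et al. (2020) gave one least squares flow for all eight row/column structures and stated an explicit exponent. Cheng et al. (2024) obtained an explicit linear rate in discrete time, together with a local scaling rule. For solvable equations, Deng et al. (2022) found the limiting rate of projection flows as the coupling gain grows, and Srivastava and Cortés (2021) handled separable data on directed graphs. The accelerated flows of Ren et al. (2026) converge exponentially, but only up to a bias when the local minimizers differ. To our knowledge, neither the true order of the exponent in Cheng et al. (2020) nor the best order available to a flow was known.

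Such questions are better understood in discrete time. For several problem classes, the optimal number of rounds for span methods is a product of a data factor and a network factor (Scaman et al., 2017; Yarmoshik et al., 2026; Obzherin et al., 2026). These results do not settle the continuous-time case. A time-invariant flow cannot pause while a network sum is completed, and its states influence distant agents instantly.

In this work, we answer both questions up to absolute constants. The contributions are the following.

1) For the flow of Cheng et al. (2020), we prove the exponent $1/(32\tau_*)$, where
$$\tau_*=n(n+\beta\rho^2)/\sigma^2+\beta\rho^2\tag{1}$$
and $\beta$ is the largest squared column norm of the Laplacian pseudoinverse. If $\sigma^2\le n/20$, then on every connected undirected graph some instance has exponent at most $9/\tau_*$. An example shows that the exponent stated there is not valid in general.

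2) We give a flow with spectral radius below 2 and exponent at least $\sigma/(96\rho\Delta)$. This is linear rather than quadratic in $\sigma$, and the network enters only through $\Delta$. The flow works on directed graphs and, from the zero state, finds the minimum-norm least squares solution. It needs $\rho$, $\sigma$ and two spanning trees.

3) If $\rho\ge2\sigma$ and the blocks of $A$ have size at least two, we prove that no basis-independent linear time-invariant flow with fixed communication range and bounded spectral radius has a better order, however many states it uses. We also show that flows with polynomial coefficients cannot be linear in $\sigma$ without tuning.

Section 2 collects notation, and Section 3 states the problem and the two algorithms. Section 4 proves the rates and the lower bounds. Section 5 gives two examples, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Matrices

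We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudoinverse, and $e_i$ for the coordinate vectors. Lower-case letters denote vectorized matrices.

### 2.2 Graph theory

The agents are the nodes of a graph $\mathcal G$ on $\{1,\dots,n\}$, with $n\ge2$. An edge $i\to j$ means that $j$ receives from $i$. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$, and let
$$\Delta=\max_{i,j}\{d(i,j)+d(j,i)\}.$$

**Assumption 1.** $\mathcal G$ is undirected and connected, with positive edge weights.

**Assumption 2.** $\mathcal G$ is strongly connected.

Assumption 1 implies Assumption 2. Under Assumption 1, let $L$ be the Laplacian, $\lambda_2$ its smallest positive eigenvalue, and $\beta=\max_i\|L^\dagger e_i\|^2$. Then
$$\lambda_2^{-2}\le\operatorname{tr}(L^\dagger)^2\le n\beta.\tag{2}$$

### 2.3 Exponent of a flow

If all trajectories of $\dot z=Jz+h$ converge, its *exponent* is the minimum of $-\operatorname{Re}s$ over the nonzero eigenvalues $s$ of $J$. Rescaling time multiplies the exponent and the spectral radius of $J$ by the same factor. Different flows must therefore be compared through the ratio of these two numbers.

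## 3. PROBLEM FORMULATION AND ALGORITHM

### 3.1 Problem formulation

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{m\times r}$. Each matrix is cut into $n$ nonempty blocks, either by rows or by columns, which gives eight structures. Agent $i$ holds the $i$-th blocks. Padded with zeros to full size, they are denoted by $\bar A_i,\bar B_i,\bar C_i$. Put
$$R_i=I_r\otimes\bar A_i+\bar B_i^\top\otimes I_m,\qquad S=\sum_iR_i,\qquad c_i=\operatorname{vec}\bar C_i .$$
A least squares solution minimizes $\|AX+XB-C\|$. Equivalently, $S^\top(Sx-\operatorname{vec}C)=0$.

**Definition 1.** Fix the partition and the structure. For $0<\sigma\le\rho$, the class $\mathcal C(\rho,\sigma)$ consists of all $(A,B,C)$ such that $\|A\|_2+\|B\|_2\le\rho$ and every nonzero singular value of $S$ is at least $\sigma$.

The matrix $S$ may be singular, and the equation may have no exact solution.

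### 3.2 Algorithm design

Let $R=\operatorname{diag}\{R_i\}$, $\mathbf c=\operatorname{col}\{c_i\}$, $\hat L=L\otimes I_{mr}$, $E=\mathbf 1_n\otimes I_{mr}$ and $\Pi=EE^\top/n$.

**Algorithm 1** (Cheng et al., 2020). The state is $\mathbf z=\operatorname{col}\{\mathbf x,\mathbf m,\boldsymbol\lambda\}$. With $\mathbf g=R\mathbf x+\hat L\mathbf m-\mathbf c$,
$$\dot{\mathbf x}=-R^\top\mathbf g-\hat L(\mathbf x+\boldsymbol\lambda),\qquad\dot{\mathbf m}=-\hat L\mathbf g,\qquad\dot{\boldsymbol\lambda}=\hat L\mathbf x .\tag{3}$$

For the new flow, fix a tree of shortest paths from agent 1 and a tree of shortest paths to agent 1. Let $\pi(i)$ be the parent of $i$ in the first tree, and $\mathcal K_i$ the set of agents that send to $i$ in the second. Agent 1 keeps an extra pair of states with index 0, and $\pi(1)=0$. Define
$$k_i=d(1,i)+d(i,1)+2,\quad T=\max_ik_i,\quad\gamma=\frac1{16\rho T},\quad\delta=\gamma\sigma .$$
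Note that $4\le T\le\Delta+2\le2\Delta$.

**Algorithm 2.** All states are $m\times r$ matrices. Write $Z_i=(X_i,Y_i)$. For $i=1,\dots,n$,
$$\begin{aligned}
\dot Z_i&=Z_{\pi(i)}-Z_i,\\
(\hat X_i,\hat Y_i)&=Z_i+(T+k_i)(Z_{\pi(i)}-Z_i),\\
\dot P_i&=-P_i+\textstyle\sum_{j\in\mathcal K_i}P_j+\bar A_i\hat X_i+\hat X_i\bar B_i-\bar C_i,\\
\dot Q_i&=-Q_i+\textstyle\sum_{j\in\mathcal K_i}Q_j+\bar A_i^\top\hat Y_i+\hat Y_i\bar B_i^\top .
\end{aligned}$$
Agent 1 also runs
$$\dot X_0=-\gamma Q_1,\qquad(1+\delta T)\dot Y_0=-\delta Y_0+\gamma P_1 .$$

**Remark 1.** Relaying sums along trees is a known device (Vogels et al., 2021; Tyurin and Richtárik, 2024). The difficulty here is that the blocks of $S$ return to agent 1 with different lags, which can destabilize a lightly damped flow. The coefficient $k_i$ cancels the lag of agent $i$ to first order. The coefficient $T$ adds damping that dominates the remaining error, in the spirit of Hessian-driven damping (Alvarez et al., 2002).

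## 4. CONVERGENCE PERFORMANCE

Both analyses rest on the following consequence of the block structure.

**Lemma 1.** For an instance in $\mathcal C(\rho,\sigma)$ and any $w_i\in\mathbb C$,
$$\Big\|\sum_iw_iR_i\Big\|_2\le\rho\max_i|w_i|.$$
Under Assumption 1, also $\|R\hat L^\dagger\|_2\le\rho\sqrt\beta$ and $\|\hat L^\dagger RE\|_2\le\rho\sqrt\beta$.

**Proof.** The family $R_i$ is a sum of two families of the form $D_iG$ or $GD_i$. Here $G$ is $I_r\otimes A$ or $B^\top\otimes I_m$, and the $D_i$ are complementary coordinate projections. It suffices to prove the bounds for one family, with $\|G\|_2$ in place of $\rho$.

The first bound follows from $\|\sum_iw_iD_i\|_2=\max_i|w_i|$. For the others, let $l_{ik}$ be the entries of $L^\dagger$. For the family $D_iG$, the Cauchy–Schwarz inequality and orthogonality give
$$\sum_i\Big\|D_iG\sum_kl_{ik}y_k\Big\|^2\le\beta\sum_{i,k}\|D_iGy_k\|^2\le\beta\|G\|_2^2\sum_k\|y_k\|^2,$$
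$$\sum_k\Big\|\sum_il_{ki}D_iGv\Big\|^2=\sum_{i,k}l_{ki}^2\|D_iGv\|^2\le\beta\|G\|_2^2\|v\|^2 .$$
For the family $GD_i$, take out the factor $G$ and apply these estimates with $G=I$. □

### 4.1 The sharp rate of Algorithm 1

Let $F=[R\Pi,\ \hat L]$, and let $\mu$ be the smallest positive eigenvalue of $F^\top F$. Put
$$\nu=\|R\hat L^\dagger\|_2,\qquad\tau=\mu^{-1}+\nu^2+\lambda_2^{-1}.$$
Lemma 2 bounds the decay from one side and Lemma 3 from the other. Lemma 2 uses a Lyapunov function with cross terms, a technique applied to primal-dual flows by Qu and Li (2019) and Gokhale et al. (2023).

**Lemma 2.** Under Assumption 1, (3) has equilibria, and at each of them all $X_i$ equal one least squares solution. If $\mathbf z^*$ is the equilibrium nearest to $\mathbf z(0)$, then
$$\|\mathbf z(t)-\mathbf z^*\|\le2e^{-t/(8\tau)}\|\mathbf z(0)-\mathbf z^*\| .$$

**Proof.** At an equilibrium, $\mathbf x=Ev$ for some $v$, and $\hat L\mathbf g=0$. Hence $\mathbf g=E(Sv-\operatorname{vec}C)/n$, and $E^\top R^\top\mathbf g=0$ is the normal equation. Conversely, a least squares solution $v$ gives the equilibrium $\mathbf x=Ev$, $\mathbf m=-\hat L^\dagger(R\mathbf x-\mathbf c)$, $\boldsymbol\lambda=-\hat L^\dagger R^\top\mathbf g$.

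Subtract $\mathbf z^*$ and keep the same letters, so that $\mathbf c=0$. Then
$$\tfrac{d}{dt}\|\mathbf z\|^2=-2\|\mathbf g\|^2-2\mathbf x^\top\hat L\mathbf x .\tag{4}$$
The equilibria now form the subspace
$$\mathcal N=\{\hat L\mathbf x=0,\ R\mathbf x+\hat L\mathbf m=0,\ \hat L\boldsymbol\lambda=0\}.$$
The right side of (3) is orthogonal to $\mathcal N$, so $\mathbf z(t)\perp\mathcal N$ for all $t$.

Put $\mathbf x_\perp=(I-\Pi)\mathbf x$ and $\mathbf p=\operatorname{col}\{\Pi\mathbf x,\mathbf m\}$. Orthogonality to $\mathcal N$ gives $\Pi\boldsymbol\lambda=0$ and $\mathbf p\in\operatorname{range}F^\top$. Moreover, $\dot{\mathbf p}=-F^\top\mathbf g$ and $\mathbf g=F\mathbf p+R\mathbf x_\perp$.

Define $\mathbf a=(F^\top)^\dagger\mathbf p$ and $\mathbf b=R\hat L^\dagger\boldsymbol\lambda$, and let $\Pi_F$ be the orthogonal projector onto $\operatorname{range}F$. Then
$$F^\top\mathbf a=\mathbf p,\quad\dot{\mathbf a}=-\Pi_F\mathbf g,\quad\dot{\mathbf b}=R\mathbf x_\perp,\quad\|\mathbf a\|^2\le\|\mathbf p\|^2/\mu,\quad\|\mathbf b\|\le\nu\|\boldsymbol\lambda\| .$$
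Consider
$$W_1=\tfrac12\|\mathbf a\|^2+\mathbf a^\top\mathbf b,\qquad W_2=\mathbf x^\top\hat L^\dagger\boldsymbol\lambda+\tfrac12\boldsymbol\lambda^\top\hat L^\dagger\boldsymbol\lambda .$$
Differentiation gives
$$\dot W_1=-\|\mathbf p\|^2-\mathbf b^\top\Pi_F\mathbf g,\qquad\dot W_2=-\|\boldsymbol\lambda\|^2+\|\mathbf x_\perp\|^2-\mathbf b^\top\mathbf g .$$
Since $\|\mathbf z\|^2=\|\mathbf p\|^2+\|\mathbf x_\perp\|^2+\|\boldsymbol\lambda\|^2$, the sum $W=W_1+W_2$ satisfies
$$\dot W\le-\|\mathbf z\|^2+2\|\mathbf x_\perp\|^2+2\nu\|\mathbf g\|\|\boldsymbol\lambda\|\le-\tfrac12\|\mathbf z\|^2+\tfrac2{\lambda_2}\mathbf x^\top\hat L\mathbf x+2\nu^2\|\mathbf g\|^2 .$$
By (4), $V=W+\tau\|\mathbf z\|^2$ satisfies $\dot V\le-\frac12\|\mathbf z\|^2$. Finally,
$$2W=\|\mathbf a+\mathbf b\|^2-\|\mathbf b\|^2+(\mathbf x+\boldsymbol\lambda)^\top\hat L^\dagger(\mathbf x+\boldsymbol\lambda)-\mathbf x^\top\hat L^\dagger\mathbf x$$
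lies between $-\tau\|\mathbf z\|^2$ and $2\tau\|\mathbf z\|^2$. Thus $\frac\tau2\|\mathbf z\|^2\le V\le2\tau\|\mathbf z\|^2$ and $\dot V\le-V/(4\tau)$, which proves the bound. □

**Lemma 3.** Under Assumption 1, suppose that
$$\mu^{-1}\ge4\nu^2+2\lambda_2^{-1}.\tag{5}$$
Then the system matrix of (3) has a real eigenvalue in $[-2\mu,-\mu]$.

**Proof.** Let $K=[\hat L,\ 0]$ and $H=[R,\hat L]^\top[R,\hat L]+\operatorname{diag}\{\hat L,0\}$. The system matrix is $\left[\begin{smallmatrix}-H&-K^\top\\K&0\end{smallmatrix}\right]$. Put
$$\mathcal Q(\theta)=\theta^2I-\theta H+K^\top K .$$
If $\mathcal Q(\theta)w=0$ with $\theta>0$ and $w\ne0$, then $\operatorname{col}\{w,-Kw/\theta\}$ is an eigenvector with eigenvalue $-\theta$.

Since $\ker H\subset\ker K$, the symmetric matrix $\mathcal Q(\theta)$ preserves
$$(\ker H)^\perp=\operatorname{range}F^\top\oplus\{\operatorname{col}\{\xi,0\}:\Pi\xi=0\}.$$
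We restrict it to this space. On $\operatorname{range}F^\top$ its quadratic form is $\theta^2\|p\|^2-\theta\|Fp\|^2$. So for $0<\theta<\mu$ it has at least $\operatorname{rank}F$ negative eigenvalues.

Now let $w=p+\operatorname{col}\{\xi,0\}$, where $\Pi\xi=0$ and $p$ ranges over one eigenline of $F^\top F$ for $\mu$. Then
$$w^\top Hw=\|Fp+R\xi\|^2+\xi^\top\hat L\xi\le2\mu\|p\|^2+(2\nu^2+\lambda_2^{-1})\|\hat L\xi\|^2 .$$
By (5), $w^\top\mathcal Q(2\mu)w\ge0$. These vectors form a subspace of codimension $\operatorname{rank}F-1$, so $\mathcal Q(2\mu)$ has fewer than $\operatorname{rank}F$ negative eigenvalues. By continuity, $\mathcal Q(\theta)$ is singular for some $\theta\in[\mu,2\mu]$. □

**Theorem 1.** Let Assumption 1 hold, and let $\tau_*$ be given by (1). For any partition and any of the eight structures, the following hold.

(i) On every instance in $\mathcal C(\rho,\sigma)$, Algorithm 1 converges to a least squares solution, and
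$$\|\mathbf z(t)-\mathbf z^*\|\le2e^{-t/(32\tau_*)}\|\mathbf z(0)-\mathbf z^*\| .$$

(ii) On every instance satisfying (5), its exponent lies in $[\mu/12,\,2\mu]$.

(iii) If $\sigma^2\le n/20$, its exponent is at most $9/\tau_*$ on some instance in $\mathcal C(\rho,\sigma)$.

**Proof.** (i) Let $y\in\operatorname{range}F$, so that $E^\top y\in\operatorname{range}S$. Set $v=S^\dagger E^\top y$ and $\mathbf m=\hat L^\dagger(y-REv)$. Then $F\operatorname{col}\{Ev,\mathbf m\}=y$ and $\|v\|\le\sqrt n\|y\|/\sigma$. By (2), Lemma 1 and $\sigma\le\rho$,
$$\|\mathbf m\|\le\lambda_2^{-1}\|y\|+\rho\sqrt\beta\|v\|\le2\rho\sqrt{n\beta}\,\|y\|/\sigma .$$
Hence $\mu^{-1}\le(n^2+4n\beta\rho^2)/\sigma^2$. In addition,
$$\nu^2\le\beta\rho^2,\qquad\lambda_2^{-1}\le\sqrt{n\beta}\,\rho/\sigma\le\tfrac12(n/\sigma^2+\beta\rho^2).\tag{6}$$
Therefore $\tau\le4\tau_*$, and Lemma 2 applies.

(ii) Condition (5) gives $\tau\le3/(2\mu)$. Apply Lemmas 2 and 3.

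(iii) Take $A=aI$ and $B=bI$ with $a=(\rho+\sigma)/2$ and $b=(\sigma-\rho)/2$, so that $S=\sigma I$. Choose $i$ with $\|L^\dagger e_i\|^2=\beta$. Since $\sum_jL^\dagger e_j=0$, averaging over $j$ gives some $j$ with
$$\|L^\dagger(ae_i+be_j)\|^2\ge a^2\beta\ge\beta\rho^2/4 .$$
Let $v$ vectorize a matrix with a single entry 1, whose row index lies in block $i$ of $A$ and whose column index lies in block $j$ of $B$. Then $REv=(ae_i+be_j)\otimes v$.

Because $S$ is invertible, $p=\operatorname{col}\{Ev,-\hat L^\dagger REv\}$ is orthogonal to $\ker F$. Also $Fp=ESv/n$. Thus
$$\mu^{-1}\ge\frac{\|p\|^2}{\|Fp\|^2}=\frac{n\big(n+\|\hat L^\dagger REv\|^2\big)}{\|Sv\|^2}\ge\frac{n(n+\beta\rho^2/4)}{\sigma^2}.\tag{7}$$
For $\sigma^2\le n/20$, (6) and (7) imply (5). The exponent is then at most $2\mu\le8\sigma^2/(n(n+\beta\rho^2))\le9/\tau_*$. □

### 4.2 The accelerated rate of Algorithm 2

Set
$$\alpha=\frac\delta3=\frac{\sigma}{48\rho T},\qquad\eta=\frac{48}{47},\qquad\mathcal D=\{s\in\mathbb C:|1+s|\ge1-\alpha\}.$$
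The region $\mathcal D$ contains the half-plane $\operatorname{Re}s\ge-\alpha$. Write $\varphi=1/(1+s)$ and $u=s/(1+Ts)$. Since $\alpha T\le1/48$, on $\mathcal D$ we have
$$|\varphi|^k\le\eta\quad(0\le k\le T),\qquad|1+Ts|\ge T(1-\alpha)-(T-1)\ge1/\eta .\tag{8}$$
Lemma 4 bounds the error caused by the lags, and Lemma 5 bounds the resolvent of the flow without that error.

**Lemma 4.** For integers $1\le k\le T$, the function $\varepsilon_k=(1+ku)\varphi^k-1$ satisfies $|\varepsilon_k|\le5.6\,T^2|u|^2$ on $\mathcal D$.

**Proof.** The case $s=0$ is trivial. Otherwise, $1/(Tu)=1+1/(Ts)$ gives
$$\frac{\varepsilon_k}{(Tu)^2}=\Big[\Big(1+\frac kT\Big)\varphi^k-1\Big]+\frac{2(\varphi^k-1)}{Ts}+\frac{\varphi^k-1+ks\varphi^k}{T^2s^2}.$$
Telescoping gives
$$\varphi^k-1=-s\sum_{j=1}^k\varphi^j,\qquad\varphi^k-1+ks\varphi^k=-s^2\sum_{j=1}^k(j-1)\varphi^j .$$
By (8), the three terms have modulus at most $2\eta+1$, $2\eta$ and $\eta/2$. Their sum is less than $5.6$. □

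**Lemma 5.** Let $N=\left[\begin{smallmatrix}0&\gamma S^\top\\-\gamma S&\delta I\end{smallmatrix}\right]$, and let $\Pi_0$ be the orthogonal projector onto $\ker S\times\{0\}$. On $\mathcal D\setminus\{0\}$,
$$(uI+N)^{-1}=u^{-1}\Pi_0+\Gamma(s),\qquad T|u|^2\|(uI+N)^{-1}\|_2\le2.03 .$$
Here $\Gamma$ is analytic on all of $\mathcal D$, $\Pi_0\Gamma=0$, and $\|\Gamma\|_2\le7\sqrt3/\delta$.

**Proof.** On $\mathcal D$ we have $\operatorname{Re}s\ge-\alpha-|s|^2/2$. Hence
$$\operatorname{Re}u=\frac{\operatorname{Re}s+T|s|^2}{|1+Ts|^2}\ge\Big(T-\frac12\Big)|u|^2-\alpha\eta^2 .$$
Since $T\ge4$ and $\alpha=\delta/3$,
$$\operatorname{Re}u+\delta/2\ge\tfrac78T|u|^2+\delta/7 .\tag{9}$$

By the singular value decomposition of $S$, the matrix $N$ is orthogonally similar to a direct sum of blocks $N_\omega=\left[\begin{smallmatrix}0&\omega\\-\omega&\delta\end{smallmatrix}\right]$, with $\omega=0$ or $\omega\ge\delta$.

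For $\omega\ge\delta$, let $\Sigma=\left[\begin{smallmatrix}1&-\delta/(2\omega)\\-\delta/(2\omega)&1\end{smallmatrix}\right]$. Its eigenvalues lie in $[\frac12,\frac32]$, and $\Sigma(N_\omega-\frac\delta2I)$ is skew-symmetric. Working in the inner product defined by $\Sigma$ gives
$$\|(uI+N_\omega)^{-1}\|_2\le\sqrt3/(\operatorname{Re}u+\delta/2).$$
For $\omega=0$, the inverse is $\operatorname{diag}\{1/u,1/(u+\delta)\}$, and its second entry obeys the same bound. The entries $1/u$ make up $u^{-1}\Pi_0$, and the rest make up $\Gamma$.

By (9), $\|\Gamma\|_2\le7\sqrt3/\delta$ and $T|u|^2\|\Gamma\|_2\le8\sqrt3/7<2$. Finally, $T|u|=|1-(1+Ts)^{-1}|\le1+\eta<2.03$. □

**Theorem 2.** Let Assumption 2 hold. For any partition, any of the eight structures and any instance in $\mathcal C(\rho,\sigma)$, Algorithm 2 has the following properties.

(i) Every nonzero eigenvalue satisfies $|1+s|<1-\alpha$, and zero is semisimple if it is an eigenvalue. In particular, the spectral radius is below 2, and the exponent is at least
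$$\alpha=\frac{\sigma}{48\rho T}\ge\frac\sigma{96\rho\Delta}.$$

(ii) From any initial state, all $X_i$ converge to a common least squares solution, with error $O(e^{-\alpha t})$.

(iii) From the zero state, the limit is the minimum-norm least squares solution $X^*$, and for all $i$ and $t\ge0$,
$$\|X_i(t)-X^*\|\le180\sqrt{\frac\rho\sigma}\,\frac{\|C\|}\sigma\,e^{-\alpha t}.$$

**Proof.** Take Laplace transforms from the zero state, and let $z_i(s)$ be the transform of the vectorized $Z_i$. The first tree gives $z_i=\varphi^{d(1,i)+1}z_0$, and the extrapolation multiplies this by $1+(T+k_i)s$. The second tree multiplies the contribution of agent $i$ by $\varphi^{d(i,1)+1}$. The total weight of agent $i$ is therefore
$$(1+(T+k_i)s)\varphi^{k_i}=(1+Ts)(1+\varepsilon_{k_i}).$$
Also $(1+\delta T)s+\delta=(1+Ts)(u+\delta)$. The equations for $X_0,Y_0$ become
$$(1+Ts)\big(uI+N+\Xi(s)\big)z_0=-\frac\gamma s\operatorname{col}\{0,c(s)\},\tag{10}$$
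where
$$\Xi=\gamma\sum_i\varepsilon_{k_i}\begin{bmatrix}0&R_i^\top\\-R_i&0\end{bmatrix},\qquad c(s)=\sum_i\varphi^{d(i,1)+1}c_i .$$
By Lemmas 1, 4 and 5, the matrix $\Psi=(uI+N)^{-1}\Xi$ satisfies
$$\|\Psi\|_2\le5.6\cdot2.03\,\gamma\rho T<3/4\quad\text{on }\mathcal D\setminus\{0\}.\tag{11}$$
Since $\Xi=O(u^2)$, the function $\Psi$ extends analytically to $s=0$, with $\Psi(0)=0$.

(i) Let $J$ be the system matrix. In $sI-J$, the block of all states with index $i\ge1$ is triangular after reordering, with diagonal entries $1+s$. Up to a constant scaling of rows, its Schur complement is the matrix on the left of (10). The inverse of that matrix is
$$(1+Ts)^{-1}(I+\Psi)^{-1}(uI+N)^{-1}.$$
It is analytic on $\mathcal D$ except for at most a simple pole at 0. The same therefore holds for $(sI-J)^{-1}$, which proves (i).

(iii) Because $\Pi_0\operatorname{col}\{0,c(s)\}=0$, the transform of $\dot z_i$ for $i\ge1$ is
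$$sz_i(s)=-\frac{\gamma\,\varphi^{d(1,i)+1}}{1+Ts}(I+\Psi)^{-1}\Gamma(s)\operatorname{col}\{0,c(s)\}.\tag{12}$$
This is a strictly proper rational function with no pole in $\mathcal D$. The $c_i$ have disjoint supports, so $\|c(s)\|\le\eta\|C\|$. By (8), (11) and Lemma 5,
$$\|sz_i(s)\|\le\frac{28\sqrt3\,\eta^2\|C\|}{\sigma|1+Ts|}\le\frac{51\|C\|}{\sigma|1+Ts|}.$$
Parseval's identity on the line $\operatorname{Re}s=-\alpha$ gives
$$\int_0^\infty e^{2\alpha t}\|\dot Z_i\|^2dt\le\Big(\frac{51\|C\|}\sigma\Big)^2\frac\eta{2T}.$$
So $Z_i$ converges, and the Cauchy–Schwarz inequality yields
$$\|Z_i(t)-Z_i(\infty)\|\le\frac{51\sqrt\eta}{2\sqrt{\alpha T}}\,\frac{\|C\|}\sigma e^{-\alpha t}\le180\sqrt{\frac\rho\sigma}\,\frac{\|C\|}\sigma e^{-\alpha t}.$$
The pair $Z_0$ converges by the same argument. The states $P_i,Q_i$ converge because they are outputs of stable filters. Hence the limit is an equilibrium.

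At any equilibrium, all $Z_i$ equal $Z_0$, and
$$p_1=Sx_0-\operatorname{vec}C,\qquad q_1=S^\top y_0=0,\qquad\delta y_0=\gamma p_1 .$$
Thus $x_0$ solves the normal equation. The limit from the zero state is the value of (12) at $s=0$, which lies in the range of $\Gamma(0)$. So $x_0\perp\ker S$, and $x_0$ is the minimum-norm solution.

(ii) An equilibrium exists by (iii), and we have just seen that every equilibrium gives a common least squares solution. The claim follows from (i). □

**Remark 2.** By (i), the forward Euler scheme with step 1 converges with asymptotic factor $1-\alpha$ per round. We claim no new round complexity from this, since Chebyshev iteration with exact tree sums has the same order. The point of Theorem 2 is that a time-invariant flow attains this order with four matrices per agent, and six at agent 1.

### 4.3 Optimality of the rate

**Definition 2.** A *local operator* of agent $i$ is a linear map $\Phi[\bar A_i,\bar B_i]$ between finite tuples of $m\times r$ matrices such that
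$$\Phi[U\bar A_iU^\top,\bar B_i](UZ)=U\,\Phi[\bar A_i,\bar B_i](Z)\tag{13}$$
for every orthogonal $U$ that is block diagonal for the partition of $A$. Apart from (13), it may depend in any way on $\bar A_i,\bar B_i$, the graph, the partition, $\rho$ and $\sigma$.

In a *local flow of range $\ell\ge1$*, each agent holds a finite tuple of $m\times r$ matrices, one of which is its estimate $X_i$. The derivative of this tuple is a fixed finite sum of terms $\Phi_{i_k}\cdots\Phi_{i_0}(Z)$. In each term, $i_0\to\dots\to i_k=i$ is a walk with $k\le\ell$, each $\Phi_{i_j}$ is a local operator of agent $i_j$, and $Z$ is either the state of $i_0$ or $\bar C_{i_0}$.

The flow *solves* $\mathcal C(\rho,\sigma)$ if, on every instance, every trajectory converges and each $X_i$ tends to a least squares solution.

Condition (13) says that the agents do not exploit the choice of orthonormal bases inside the blocks. It allows products with the local data, transposes, local pseudoinverses and projections, and scalings by local norms. Algorithm 1 has range 2, and Algorithm 2 has range 1.

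As in Scaman et al. (2017), we place the hard data at two distant agents. Since a flow has no rounds to count, we instead use Bernstein's principle that a pole limits the speed of polynomial approximation. Demko et al. (1984) used the same link for inverses of band matrices.

Assume that $\sigma<\rho$ and that every block of $A$ has size at least two. Choose $i,j$ with $d(i,j)+d(j,i)=\Delta$, and two coordinates in each of their blocks. Let $O_\theta$ be the planar rotation by $\theta$, and put $a=(\rho+\sigma)/2$ and $q=(\rho-\sigma)/(\rho+\sigma)$. On the four chosen coordinates, with those of $i$ first, set
$$A_\theta=a\begin{bmatrix}I_2&-qO_\theta\\-qI_2&I_2\end{bmatrix},\tag{14}$$
and let $A_\theta$ equal $aI$ on the other coordinates. Take $B=0$. Let $C$ have a single entry 1, in the first chosen row and the first column.

The singular values of $A_\theta$ lie in $[a(1-q),a(1+q)]=[\sigma,\rho]$, so these instances belong to $\mathcal C(\rho,\sigma)$. With $w=e^{\mathrm i\theta}$, the corresponding entry of the unique solution is
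$$\chi(w)=\frac1{2a}\Big(\frac1{1-q^2w}+\frac1{1-q^2/w}\Big).\tag{15}$$

**Lemma 6.** Write a local flow of range $\ell$ on these instances as $\dot z=J_\theta z+h_\theta$. Then $J_\theta$ and $h_\theta$ are continuous in $\theta$. The entries of $J_\theta^kh_\theta$ are trigonometric polynomials of degree at most $2+2(k+1)\ell/\Delta$.

**Proof.** Let $U_\theta$ act as $O_\theta$ on the two chosen coordinates of $i$ and as the identity elsewhere. One of the agents $i,j$ holds the block $-aqO_\theta$, depending on whether $A$ is cut by rows or by columns. Call it the first agent, and call the other the second.

The data of the first agent equal $U_\theta\bar AU_\theta^\top$, where $\bar A$ is their value at $\theta=0$. By (13), its local operators have the form $U_\theta\Phi U_\theta^\top$ with $\Phi$ constant. The operators of the second agent are constant. The data of every other agent are constant and invariant under conjugation by $U_\theta$, so its operators are constant and commute with $U_\theta$. This proves continuity.

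The vector $J_\theta^kh_\theta$ is a sum of products of local operators along walks with at most $(k+1)\ell$ edges, applied to constant matrices. Cut each product at the factors of the second agent. A piece with no factor of the first agent is constant. Any other piece has the form $U_\theta\Phi U_\theta^\top$ with $\Phi$ constant, and so has degree at most 2.

Between two successive pieces of the latter kind, the walk goes from the first agent to the second and back. This takes at least $\Delta$ edges. Hence there are at most $1+(k+1)\ell/\Delta$ such pieces. □

**Theorem 3.** Let Assumption 2 hold, let $\sigma<\rho$, and let every block of $A$ have size at least two. Suppose that a local flow of range $\ell$ solves $\mathcal C(\rho,\sigma)$, with exponent at least $\alpha_0>0$ and spectral radius at most $\Omega$ on every instance. Then, for any of the eight structures,
$$\frac{\alpha_0}\Omega\le\frac{30\,\ell\,\sigma}{(\rho-\sigma)\Delta}.$$

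**Proof.** Start the flow from zero on the instances (14). Fix $0<\alpha'<\alpha_0$ and $\Omega'>\Omega$. Below, $K$ denotes constants independent of $\theta$, $k$ and $t$.

Since $z(t)=\int_0^te^{t'J_\theta}h_\theta\,dt'$ converges, $h_\theta$ has no spectral component at the eigenvalue 0. Apply Cauchy's formula on the circle $|s|=\Omega'$ and on the boundary of $\{|s|\le\Omega',\ \operatorname{Re}s\le-\alpha'\}$. On these contours the resolvent is bounded uniformly in $\theta$, by compactness. Therefore
$$\|J_\theta^kh_\theta\|\le K\Omega'^k,\qquad\|e^{tJ_\theta}h_\theta\|\le Ke^{-\alpha't}.\tag{16}$$

Let $g_k(w)$ be the entry of $J_\theta^kh_\theta$ that corresponds to the entry (15) of $X_1$. By Lemma 6, it is a Laurent polynomial in $w$ of degree at most $n_k=2+2(k+1)\ell/\Delta$. The maximum principle gives $|g_k(w)|\le K\Omega'^k|w|^{n_k}$ for $|w|\ge1$.

Put $f_t(w)=\sum_kt^kg_k(w)/k!$ and $\varrho=e^{\Delta/(2\ell)}$. Since $\varrho^{n_k}=\varrho^2e^{k+1}$, we obtain
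$$|f_t(w)|\le Ke^{-\alpha't}\quad(|w|=1),\qquad|f_t(w)|\le Ke^{e\Omega't}\quad(|w|=\varrho).$$
For $0\le\zeta\le1$, Hadamard's three-circles theorem then gives
$$|f_t(w)|\le K\exp\big(t[\zeta e\Omega'-(1-\zeta)\alpha']\big)\quad(|w|=\varrho^\zeta).$$
The bracket is negative for $\zeta<\zeta_0=\alpha'/(\alpha'+e\Omega')$. Hence $f=\int_0^\infty f_t\,dt$ is analytic on the annulus $1<|w|<\varrho^{\zeta_0}$ and continuous up to the unit circle. On that circle $f=\chi$, because the flow solves each instance.

The function $(1-q^2w)(f-\chi)$ is analytic on the annulus and vanishes on its inner boundary. By the reflection principle, it vanishes identically. So the pole $q^{-2}$ of $\chi$ cannot lie in the annulus, which means
$$\frac{\zeta_0\Delta}{2\ell}\le2\ln\frac1q\le\frac{4\sigma}{\rho-\sigma}.$$
Let $\alpha'\to\alpha_0$ and $\Omega'\to\Omega$. The solution is nonzero, so $J_\theta$ has a nonzero eigenvalue and $\alpha_0\le\Omega$. Thus the limit of $\zeta_0$ is at least $\alpha_0/((1+e)\Omega)$. The claim follows from $8(1+e)<30$. □

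Theorems 2 and 3 together give the optimal order.

**Corollary 1.** Let Assumption 2 hold, let $\rho\ge2\sigma$, and let every block of $A$ have size at least two. Among local flows of range 1 that solve $\mathcal C(\rho,\sigma)$ with spectral radius at most 2, the supremum of the worst-case exponent lies between
$$\frac{\sigma}{96\rho\Delta}\qquad\text{and}\qquad\frac{120\,\sigma}{\rho\Delta}.$$

Algorithm 2 is tuned to $\sigma$, while Algorithm 1 is not. The last result shows that, for flows with polynomial coefficients, such tuning is needed to avoid a quadratic rate. Arjevani and Shamir (2016) found a related obstruction in discrete time.

**Proposition 1.** Consider a fixed flow $\dot z=Jz+h$ whose coefficients are real polynomials in the data. Let $A=\operatorname{diag}\{\epsilon,1,\dots,1\}$, $B=0$ and $C=e_1e_1^\top$. Suppose that, for all small $\epsilon\ne0$ of either sign, all trajectories converge and the state $X_1$ tends to the solution $C/\epsilon$. Then the exponent is $O(\epsilon^2)$.

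**Proof.** Take a small circle around 0 that encloses no nonzero eigenvalue of $J$ at $\epsilon=0$, and passes through none. For small $\epsilon$, let $\mathcal P$ be the spectral projector of $J$ for this circle. It is analytic in $\epsilon$.

The sum of the enclosed eigenvalues is $\operatorname{tr}(J\mathcal P)$. This function is real and analytic, vanishes at $\epsilon=0$, and is nonpositive on both sides. So it is $O(\epsilon^2)$. All real parts are nonpositive, so each enclosed eigenvalue has real part $O(\epsilon^2)$.

It remains to show that some enclosed eigenvalue is nonzero. If this failed along a sequence $\epsilon\to0$, convergence would force $J\mathcal P=0$ and $\mathcal Ph=0$. The trajectory from zero would then tend to $-(J+\mathcal P)^{-1}h$. This vector stays bounded, since $J+\mathcal P$ is invertible at $\epsilon=0$. That contradicts $X_1\to C/\epsilon$. □

## 5. NUMERICAL EXAMPLES

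The values below follow from the formulas above, without simulation.

**Example 1.** Theorem 1 of Cheng et al. (2020) states that the squared error of Algorithm 1 decays with exponent $\kappa/(\|R\|_2^2+2\|L\|_2)$. Its proof specifies $\kappa$ as the smallest nonzero eigenvalue of
$$\operatorname{diag}\{(R^\top R+\hat L)^2,\ \hat LRR^\top\hat L,\ \hat L^2\}.$$
Take two agents joined by an edge of weight 1, with $A=\operatorname{diag}\{1,2\}$, $B=\operatorname{diag}\{1,\epsilon-1\}$ and $0<\epsilon\le1/20$. The four entries of $X$ decouple, with scalar pairs $(R_1,R_2)$ equal to $(2,0)$, $(1,\epsilon-1)$, $(1,2)$ and $(0,1+\epsilon)$.

For each pair, $R^\top R+L$ has determinant at least 1 and trace at most 7. The nonzero eigenvalues of the other two blocks are $2(R_1^2+R_2^2)\ge2$ and 4. Hence $\kappa\ge1/49$, and the stated exponent is at least $1/392$.

However, the test vector in (7), applied to the second pair, gives $\mu\le\epsilon^2/4$. Since $\nu\le1$ and $\lambda_2=2$, condition (5) holds. By Lemma 3, some trajectory has squared error decaying no faster than $e^{-\epsilon^2t}$, and $\epsilon^2\le1/400$. So the stated exponent fails, by an unbounded factor as $\epsilon\to0$.

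**Example 2.** Take a cycle with unit weights and $\rho=1$. Then $\beta=(n^2-1)(n^2+11)/(720n)$. For $\sigma^2\le n/20$, the worst-case exponent of Algorithm 1 has order $\sigma^2/n^4$, while Algorithm 2 guarantees order $\sigma/n$.

For $n=100$ and $\sigma=0.01$, Algorithm 1 has exponent below $6.1\times10^{-9}$ on some instance. Algorithm 2 has exponent above $2\times10^{-6}$ on every instance. The gain does not come from a faster time scale: taking the trace shows that the spectral radius of Algorithm 1 is at least $8/3$ here, whereas that of Algorithm 2 is below 2.

## 6. CONCLUSION

We have replaced the exponent stated for the primal-dual Sylvester flow by a closed-form one, which is worst-case sharp on every connected undirected graph when $\sigma^2\le n/20$. We have also given a flow for strongly connected directed graphs with exponent of order $\sigma/(\rho\Delta)$. Under the assumptions of Corollary 1, this order is optimal among local linear flows with bounded spectral radius. The best constants, and the corresponding question for nonlinear or time-varying flows, remain open.
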